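# Tuning Cubic Quantile Smoothing Splines by Counting Interpolated Points Is NP-Hard

Claude

*Autonomous unpublished manuscript*

We study the worst-case cost of choosing the regularization parameter in kernel quantile regression (KQR) when the effective dimension is the number of interpolated responses. We work with one predictor, the cubic spline penalty, and a fixed rational quantile level $\tau=a/r$. Three results are obtained for equally spaced designs: (1) with one observation per design point, the solution path can have exponentially many events; (2) with $r$ distinct responses per design point, the effective dimension can swing exponentially many times between $\varepsilon n$ and $(1/r-\varepsilon)n$; and (3) for such replicated data, it is NP-hard to minimize the Schwarz criterion to within $(\ln n)/(2r)-\varepsilon$, or the generalized approximate cross-validation criterion to within a factor $r/(r-1)-\varepsilon$. Both bounds in (3) are best possible, because the least regularized fit attains them with $\varepsilon=0$. The examples use responses specified to high precision.

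KEY WORDS: Degrees of freedom; Hardness of approximation; Model selection; Quantile regression; Regularization path.

## 1. INTRODUCTION

Quantile regression (Koenker and Bassett 1978) describes how a chosen quantile of a response depends on predictors. When this dependence is estimated nonparametrically, the amount of smoothing must be chosen from the data. With a quadratic penalty, a single fit is a convex quadratic program and can be computed exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1979). We ask whether the amount of smoothing can also be chosen in polynomial time.

Given observations $(x_1,y_1),\dots,(x_n,y_n)$, kernel quantile regression (KQR) minimizes

$$Q(f)=\sum_{k=1}^n\rho_\tau(y_k-f(x_k))+\frac\lambda2P(f),\tag{1}$$

where $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$ and $P$ is a squared reproducing kernel seminorm that leaves the intercept unpenalized. We call a minimizer a *fit*, the sum in (1) its *loss* $L$, and $\mathcal E=\{k:f(x_k)=y_k\}$ its *elbow*.

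Li, Liu, and Zhu (2007) proved that the divergence of the fitted values equals $|\mathcal E|$ for almost all responses. They therefore took $|\mathcal E|$ as the effective dimension in the Schwarz information criterion (Koenker, Ng, and Portnoy 1994) and in generalized approximate cross-validation (Yuan 2006), obtaining

$$\mathrm{SIC}(\lambda)=\ln\frac Ln+\frac{\ln n}{2n}|\mathcal E|\tag{2}$$

and

$$\mathrm{GACV}(\lambda)=\frac{L}{n-|\mathcal E|}.\tag{3}$$

They also gave an algorithm that follows the fit through all *events*, the values of $\lambda$ at which the elbow changes. In their experiments the number of events grew linearly in $n$, so either criterion could be minimized for the price of a few fits.

Related paths are known to be long in the worst case. Gärtner, Jaggi, and Maria (2012) constructed exponentially long paths for the support vector machine, and Mairal and Yu (2012) did so for the lasso. Both constructions use specially placed inputs whose dimension grows with $n$. Random perturbation of the design makes the lasso path polynomially long (Li and Singer 2018), and short approximate paths exist when only the objective value matters (Giesen, Jaggi, and Laue 2012).

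A long path does not by itself make selection hard, because an algorithm might find a good $\lambda$ without visiting every event. Hardness with a single outer parameter is known for general bilevel linear programs (Sugishita and Carvalho 2025), and Sharma (2026) studied the complexity of data-driven tuning for several other procedures, including the lasso. We know of no hardness result for (2) or (3).

Our results concern the cubic spline penalty on an equally spaced grid, where only the responses are at our disposal. For a fixed rational level $\tau=a/r$, they are as follows:

- With one observation per design point, the path can have exponentially many different elbows.
- With $r$ distinct responses per design point, $|\mathcal E|$ can cross almost its whole range $[0,n/r]$ exponentially many times.
- For such replicated data, unless P = NP, no polynomial-time algorithm has a worst-case guarantee for (2) or (3) that improves by a fixed amount on always taking the least regularized fit. For the median, that guarantee is an additive $(\ln n)/4$ for the SIC and a factor of 2 for the GACV.

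Two general ideas are borrowed. The use of widely separated scales to multiply the length of a path goes back to Klee and Minty (1972). Disser and Skutella (2015) encoded a number problem in two exponentially long counters in their study of the simplex method. We realize such counters inside a univariate spline and arrange that their agreement changes a constant fraction of the elbow.

A small example shows the mechanism. Let $\tau=1/2$, and suppose that the responses at $x=1$ are $l<0<u$. Optimality requires the jump of $f'''$ at 1 to be nonnegative if $f(1)=l$ and nonpositive if $f(1)=u$. The spline

$$g_t(x)=t\{x_+^3-8(x-1)_+^3\}$$

vanishes for $x\le0$ and at $x=2$. It has $g_t(1)=t$, and its jump at 1 is $-48t$. Thus both $t=l$ and $t=u$ meet the sign condition, although the two splines coincide to the left of 0. Joining $m$ such units gives $2^m$ splines, and we arrange for each to be the fit at its own value of $\lambda$.

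Section 2 treats the length of the path, Section 3 the effective dimension, and Section 4 the selection of $\lambda$. Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. THE SOLUTION PATH

### 2.1 Problem Setup

Fix integers $0<a<r$, and let $\tau=a/r$. Changing the signs of the responses exchanges $\tau$ and $1-\tau$, so we may assume that $a\le r/2$. The design points lie in $[0,S]$ for a positive integer $S$, the function $f$ ranges over the second-order Sobolev space, and

$$P(f)=\int_0^Sf''(x)^2\,dx+\kappa\{f(S)-f(0)\}^2,\qquad\kappa\in\{0,S^{-3}\}.\tag{4}$$

The choice $\kappa=0$ gives the cubic quantile smoothing spline. After $[0,S]$ is mapped to $[0,1]$ and $\lambda$ is rescaled, the choice $\kappa=S^{-3}$ gives KQR with the one-dimensional spline kernel used by Li et al. (2007); see Wahba (1990). Our theorems hold for both choices, and for any choice among nonunique fits. Multiplying the responses by $t>0$ and dividing $\lambda$ by $t$ multiplies the fits by $t$.

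We call the integers $0,\dots,S$ *sites*. For a natural cubic spline $f$ with knots at the sites, write

$$z_i=f(i),\qquad M_i=f''(i),\qquad c_i=z_i-M_i/6,\qquad J_i=M_{i-1}-2M_i+M_{i+1},$$

where $M_{-1}=M_0=M_S=M_{S+1}=0$. Here $J_i=J_i(f)$ is the jump of $f'''$ at $i$, and $\int f''v''=\sum_iJ_iv(i)$ for every $v$ in the Sobolev space.

The usual continuity equations are $M_{i-1}+4M_i+M_{i+1}=6(z_{i-1}-2z_i+z_{i+1})$ for $0<i<S$. In our notation they give

$$c_{i-1}+4c_i+c_{i+1}=6z_i\tag{5}$$

and

$$J_i=36c_i-48z_i+6(z_{i-1}+z_{i+1}).\tag{6}$$

Conversely, sequences satisfying (5), with $c_0=z_0$ and $c_S=z_S$, define a natural spline. Diagonal dominance gives $\max|M_i|\le12\max|z_i|$, and hence

$$\max_i|J_i|\le48\max_i|z_i|.\tag{7}$$

Suppose that the design points are exactly the sites, possibly repeated. Let $\phi_i(t)$ be the sum of $\rho_\tau(y_k-t)$ over the observations at site $i$. Then $f$ is a fit if and only if it is a natural spline and, at every site,

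$$\Theta_i:=\lambda J_i+\lambda\kappa(z_S-z_0)\{\mathbf 1(i=S)-\mathbf 1(i=0)\}\in-\partial\phi_i(z_i).\tag{8}$$

Equivalently, $\Theta_i$ is a sum of one coefficient $\theta_k$ for each observation at the site. This coefficient is $\tau$ for a positive residual, is $\tau-1$ for a negative residual, and lies in $[\tau-1,\tau]$ on the elbow.

Expanding the penalty about a fit $f$ gives, for every $v$,

$$Q(v)-Q(f)=\frac\lambda2P(v-f)+\sum_i\big[\phi_i(v(i))-\phi_i(z_i)+\Theta_i\{v(i)-z_i\}\big].\tag{9}$$

By (8), each bracket is nonnegative.

### 2.2 The Number of Events

The unit in Section 1 uses two responses at one site, whose coefficients can cancel. Without replicates, we obtain the same effect from a block of $r^4$ sites whose coefficients annihilate all cubic polynomials.

**Theorem 1.** Let $m\ge1$ and $n=(r^4+1)m+5$, and place one observation at each of $0,1,\dots,n-1$. There is a nonempty open set of response vectors for which the path of (1) and (4) has at least $2^m$ different elbows.

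For the median this gives $2^{(n-5)/17}$ elbows. The design points are distinct and the set of responses is open, so a general-position assumption does not remove the example.

## 3. THE EFFECTIVE DIMENSION ALONG THE PATH

Call a dataset *$r$-replicated* if it has exactly $r$ observations at each site, no other design points, and distinct responses within each site. For such data, $|\mathcal E|\le n/r$ and the loss is bounded away from 0. We first build a *template* that has tied responses, and then separate the ties.

### 3.1 The Template

The inputs are nonnegative integers $s_1,\dots,s_m,T$, with $m\ge1$, and an integer $N\ge2$. A set $I\subseteq\{1,\dots,m\}$ is a *solution* if $\sum_{j\in I}s_j=T$.

Put $H=2m+6$. There are $S+1=N+2H$ sites and $n=r(S+1)$ observations. The middle $N$ sites form the *detector*. On each side of it is an *arm* of $H$ sites, numbered $1,\dots,H$ away from the detector. In each arm, sites $2,4,\dots,2m$ are *switches*, site $H-2$ is the *driver*, and the remaining sites are *pins*.

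Define

$$\begin{gathered}\varepsilon_0=\frac1{200r},\qquad B=\frac{\varepsilon_0}{2rn},\qquad\Delta=\frac B{2rn},\qquad W=1+T+\sum_js_j,\\ \sigma=\frac{\Delta}{100^mW},\qquad A_j=100^jW\sigma,\qquad\eta=\frac{\sigma}{100\cdot50^{n}}.\end{gathered}\tag{10}$$

In particular, $A_m=\Delta$. Let $v_0=0$, $v_1=1$, and $v_{k+1}=14v_k-v_{k-1}$, and put

$$\alpha_j=48(18v_{m+2-j}-v_{m+3-j}),\qquad j=1,\dots,m.\tag{11}$$

Because $13v_k\le v_{k+1}\le14v_k$ for $k\ge1$, we have $192\le\alpha_j/v_{m+2-j}\le240$.

The two arms have the following parameters.

| Arm | $\gamma$ | $d_j^-$ | $d_j^+$ |
|---|---|---|---|
| Left | $1$ | $-A_j$ | $2A_j+\sigma s_j$ |
| Right | $1-(\sum_jA_j+\sigma T)/6$ | $-2A_j$ | $A_j$ |

The cardinal cubic B-spline has values $(0,1,4,1,0)/6$ and jumps $(1,-4,6,-4,1)$ at its five knots. Center one copy at each driver, multiply it by the $\gamma$ of that arm, and let $f_0$ be the sum of the two copies.

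At site $i$ we place $a$ responses equal to $l_i$ and $r-a$ responses equal to $u_i$, as follows.

| Site | $l_i$ | $u_i$ |
|---|---|---|
| Pin | $f_0(i)$ | $f_0(i)$ |
| Switch $2j$ | $d_j^-/\alpha_j$ | $d_j^+/\alpha_j$ |
| Driver | $f_0(i)+\Delta$ | $f_0(i)+\Delta+B$ |
| Detector | $-\eta$ | $\eta$ |

The loss at a site is then

$$\phi_i(t)=a(l_i-t)_++(r-a)(t-u_i)_++\frac{a(r-a)}r(u_i-l_i).\tag{12}$$

Let $L_0$ be the sum over sites of the last term, which is the smallest possible loss. For each set $I$, define $\lambda_I$ by

$$\frac a{\lambda_I}=6-\sum_{j\in I}(2A_j+\sigma s_j)+\sum_{j\notin I}A_j.\tag{13}$$

All of these values lie in $[a/7,a/5]$.

### 3.2 Oscillation of the Elbow Count

Call a fit to the template *close* if $|f(i)-f_0(i)|\le\varepsilon_0$ at every site. Lemmas 1–3 show that a fit with small loss can avoid the detector's responses only when $\lambda$ encodes a solution. Lemma 4 transfers this conclusion to nearby datasets.

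**Lemma 1.** We have $B\le L_0\le rB$, and a fit that is not close has loss at least $nL_0$. For a close fit, $\lambda\le2a/11$, and every site other than the drivers satisfies $|\Theta_i|\le3a/4$ and $f(i)\in[l_i,u_i]$. Its detector sites also satisfy $|\Theta_i|\le1/2$.

**Lemma 2.** If $I$ is a solution, then at $\lambda_I$ there is a close fit that vanishes at all detector sites and has loss at most $(1+1/n)L_0$.

**Lemma 3.** If a close fit at $\lambda$ has $|J_i|\le\eta$ at two detector sites, then $|a/\lambda-a/\lambda_I|<\sigma$ for some solution $I$.

**Lemma 4.** There is a rational $c_*>0$, depending only on $r$, with the following property. Move each design point and each response of the template by at most $\delta=c_*\eta^2/n^6$, keeping the design in $[0,S]$. For $\lambda\ge1/100$, let $f$ be any fit to the template and $\tilde f$ any fit to the new data. Their respective losses differ by less than $\eta$. If $f$ is close, then also:

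(a) $\tilde f$ interpolates no observation whose template residual is at least $\eta$ in absolute value.

(b) $\tilde f$ interpolates an observation from every detector site with $|J_i(f)|>\eta$.

Adding $k\delta/n$ to the $k$th response, for $k=1,\dots,n$, gives an $r$-replicated dataset with responses in $[-1,1]$. We denote it by $\mathcal D$.

**Theorem 2.** Fix $0<\varepsilon<1/r$. For every sufficiently large multiple $n$ of $r$, there are an $r$-replicated dataset of size $n$ and values

$$\lambda_1<\lambda_1'<\lambda_2<\dots<\lambda_{R-1}'<\lambda_R,\qquad R=2^{\lfloor\varepsilon n/(8r)\rfloor},$$

such that $|\mathcal E|\le\varepsilon n$ at each $\lambda_k$ and $|\mathcal E|\ge(1/r-\varepsilon)n$ at each $\lambda_k'$.

Kaufman and Rosset (2014) showed that more regularization need not mean fewer degrees of freedom. Theorem 2 concerns the observed count, which is the quantity entering (2) and (3).

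## 4. SELECTION OF THE REGULARIZATION PARAMETER

We begin with a choice of $\lambda$ that requires no search.

**Lemma 5.** For an $r$-replicated dataset with responses in $[-Y,Y]$ and $0<\lambda\le1/(100Y)$, the fits are exactly the minimizers of $P$ among the functions of smallest loss.

By a *selection algorithm* we mean one that reads rational data, written in binary, and returns a rational $\hat\lambda>0$ with the fitted values at $\hat\lambda$. Fitted values can be computed in polynomial time, so the second requirement only specifies which fit is meant when there are several. Consider the guarantees

$$\mathrm{SIC}(\hat\lambda)\le\inf_{\lambda>0}\mathrm{SIC}(\lambda)+\frac{\ln n}{2r}-\varepsilon\tag{14}$$

and

$$\mathrm{GACV}(\hat\lambda)\le\Big(\frac r{r-1}-\varepsilon\Big)\inf_{\lambda>0}\mathrm{GACV}(\lambda).\tag{15}$$

**Theorem 3.** Consider (1) and (4) with $\tau=a/r$ on $r$-replicated datasets.

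(a) The choice $\hat\lambda=1/(100\max_k|y_k|)$ always satisfies (14) and (15) with $\varepsilon=0$.

(b) Fix $\varepsilon>0$. If a polynomial-time selection algorithm satisfies (14) on all such datasets with $n$ sufficiently large, then P = NP. The same holds for (15).

With distinct design points, the loss reaches 0 as $\lambda$ decreases, so both criteria favor interpolation and the search needs a lower cutoff. The hardness persists in that formulation.

**Corollary 1.** Fix a rational $\lambda_{\min}>0$. Theorem 3(b) also holds for the class of datasets with distinct, not necessarily equally spaced, design points, when $\hat\lambda$ and the infima are restricted to $[\lambda_{\min},\infty)$.

We do not claim that the constants are best possible for this second class.

## 5. CONCLUSION

For the cubic spline penalty and rational $\tau$, the linear event count observed by Li et al. (2007) has no polynomial worst-case counterpart, even on an equally spaced design. Unless P = NP, no other polynomial-time algorithm can minimize their two criteria either. For $r$-replicated data, Theorem 3 identifies the best approximation guarantees available in polynomial time. For least squares splines, by contrast, generalized cross-validation is a ratio of polynomials of degree $O(n)$ in $\lambda$, and its stationary points can be isolated in polynomial time.

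These are worst-case results. The responses have a number of digits that grows with $n$, and nothing here contradicts the short paths seen with noisy data. Our arguments leave open whether selection remains hard when the responses have $O(\log n)$ digits, or when the kernel is the radial basis kernel in one dimension.

## APPENDIX: PROOFS

### Proof of Theorem 1

We use Prouhet's partition of the integers (see Wright 1959). For $0\le k<r^4$, let $D(k)\in\{0,\dots,r-1\}$ be the sum of the base-$r$ digits of $k$, modulo $r$. For every $r$th root of unity $\zeta\ne1$, the polynomial

$$\sum_k\zeta^{D(k)}t^k=\prod_{j=0}^3\sum_{d=0}^{r-1}(\zeta t^{r^j})^d$$

has a zero of order at least four at $t=1$. Hence the $r$ level sets of $D$ have equal power sums of degrees 0 through 3. Put $\theta_k^\circ=\tau-\mathbf 1\{D(k)<a\}$. Then $\sum_k\theta_k^\circ k^p=0$ for $0\le p\le3$, so $\sum_k\theta_k^\circ(x-k)_+^3/6$ vanishes outside $(0,r^4-1)$. Also, $\theta_0^\circ=\tau-1$.

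Let $q=r^4+1$, let $p_j=(j-1)q$ for $j=1,\dots,m+1$, and write $p=p_{m+1}$, so that $S=p+4$. Translate the preceding spline to each block $p_j+1,\dots,p_{j+1}-1$, for $j\le m$, and call the sum $h$. In this proof, $f_0$ is the cardinal B-spline centered at $p+2$. The responses are as follows:

- At the pins $p_1,\dots,p_m,p,p+1,p+3,p+4$, the response is the value of $f_0$.
- At the switch $p_j+1$, it is $-\omega_j$, with $\omega_j>0$ chosen below.
- At every other block site, it is $Y$ or $-Y$, according to the sign of the corresponding $\theta^\circ$.
- At the driver $p+2$, it is $Y$.

We build $2^m$ splines from left to right, starting from $g_0=0$. Suppose that $g_{j-1}$ vanishes at $p_1,\dots,p_j$. Add a multiple of $(x-p_j)_+^3$ to obtain a spline $g_j^\circ$ that also vanishes at $p_{j+1}$. Choose $\omega_j$ larger than $|g_j^\circ(p_j+1)|$ for all $2^{j-1}$ earlier choices. The function

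$$\psi_j(x)=(x-p_j-1)_+^3-(1-1/q)^3(x-p_j)_+^3$$

vanishes for $x\le p_j$ and at $p_{j+1}$. At the switch it is negative and has a positive jump. We now have two choices. The first is $g_j=g_j^\circ$, which lies strictly above $-\omega_j$ at the switch and has no jump there. The second adds the positive multiple of $\psi_j$ that makes $g_j(p_j+1)=-\omega_j$.

Finally, add $\sum_{k=0}^3b_k(x-p-k)_+^3$ to $g_m$, so that the result $g$ vanishes at $p+1,p+3,p+4$ and has $g''(S)=0$. This is possible because the homogeneous system

$$b_0=0,\qquad8b_1+b_2=0,\qquad27b_1+8b_2+b_3=0,\qquad3b_1+2b_2+b_3=0$$

has only the zero solution. The construction is homogeneous in $(\omega_1,\dots,\omega_m)$, so we may rescale it to make $|J_i(g)|<1/4$ at all sites, for all $2^m$ splines.

For each $g$, set

$$\lambda=\frac{\tau}{6+J_{p+2}(g)},\qquad f=f_0+g+h/\lambda.$$

Take $Y$ larger than $\max_i|f(i)|$ for all of these functions. Each $f$ is natural and vanishes at 0 and $S$, so $\Theta_i=\lambda J_i(f)$. At the driver, $\Theta_i=\tau$. At block sites other than switches, $\Theta_i$ is the corresponding $\theta^\circ$. The pins are interpolated and have $|\Theta_i|<\tau\le1-\tau$. A switch either has a negative residual and $\Theta_i=\tau-1$, or is interpolated and has $\tau-1<\Theta_i<\tau$. Thus (8) holds, and the $2^m$ fits have different elbows.

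Changing the responses by at most $\delta$ changes $Q$ uniformly by at most $n\delta$. Any new fit $\tilde f$ therefore has $Q(\tilde f)-Q(f)\le2n\delta$. In (9), the brackets at the two end pins control $\tilde f-f$ at 0 and $S$, and the penalty controls its second derivative. Hence $f$ is the unique fit, and $\tilde f\to f$ uniformly as $\delta\to0$. By (7), the coefficients $\Theta_i$ converge as well. Every observation has either a nonzero residual or a coefficient strictly inside $(\tau-1,\tau)$, so all $2^m$ elbows persist for small $\delta$. ∎

### Proof of Lemma 1

The two driver intervals have total length $2B$. The switch and detector intervals have total length at most $2\Delta\le2B$. Because $1/2\le a(r-a)/r\le r/4$, we obtain $B\le L_0\le rB$.

Each interval lies within $2B$ of $f_0(i)$. By (12), a fit that is not close has loss at least $\varepsilon_0-2B\ge\varepsilon_0/2=rnB\ge nL_0$.

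For a close fit, applying (7) to $f-f_0$ gives

$$|\Theta_i/\lambda-J_i(f_0)|\le48\varepsilon_0+2\varepsilon_0=\frac1{4r}\le\frac18.\tag{A.1}$$

At the left driver, $J_i(f_0)=6$ and $\Theta_i\le a$, so $\lambda\le2a/11$. Away from the drivers, $|J_i(f_0)|\le4$, so $|\Theta_i|\le(2a/11)(33/8)=3a/4$. A value outside $[l_i,u_i]$ would require $|\Theta_i|\ge a$. On the detector, $J_i(f_0)=0$, so $|\Theta_i|\le\lambda/(4r)\le1/2$. ∎

### A Calculation on One Arm

Use the numbering of an arm. Let $z$ vanish at its pins, and write $d_j=\alpha_jz_{2j}$ for $j\le m$ and $w=z_{H-2}$. Start from $c_1=c_2=0$, continue $c$ by (5), and define $J$ by (6).

A unit value of $z_{2i}$ contributes $0,6,-24,90,-336,\dots$ to $c_{2i},c_{2i+1},\dots$. Alternate terms of a homogeneous solution of (5) obey the recursion defining $v$. Hence

$$c_{2j}=-24\sum_{i<j}v_{j-i}z_{2i},\qquad j\le m+3.$$

With $\beta_{ij}=18v_{j-i}\alpha_j/\alpha_i$, equations (6) and (11) give

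$$J_{2j}=-\frac{48}{\alpha_j}\Big(d_j+\sum_{i<j}\beta_{ij}d_i\Big),\qquad j\le m,\tag{A.2}$$

and

$$c_H=-24\Big(w+\sum_{j=1}^m\frac{v_{m+3-j}}{\alpha_j}d_j\Big),\qquad J_{H-2}=2c_H-\sum_{j=1}^md_j.\tag{A.3}$$

The bounds following (11) imply that

$$0<\beta_{ij}\le18\cdot\tfrac54\cdot14^{j-i-1}13^{-(j-i)}\le2^{j-i},\qquad\frac{v_{m+3-j}}{\alpha_j}\le\frac{14}{192}.$$

If $d_j\in[d_j^-,d_j^+]$ for all $j$, then $|d_j|\le3A_j$, and summing geometric series gives

$$\Big|\sum_{i<j}\beta_{ij}d_i\Big|\le0.07A_j,\qquad\Big|\sum_j\frac{v_{m+3-j}}{\alpha_j}d_j\Big|\le\frac\Delta4.\tag{A.4}$$

### Proof of Lemma 2

We define a spline $g$ through its sequences $z$ and $c$. Set $z=c=0$ on the detector. On each arm, set $z=0$ at the pins and $c_1=c_2=0$. Take $d_j=d_j^+$ for $j\in I$ and $d_j=d_j^-$ otherwise. Choose $w$ so that $c_H=0$ in (A.3), and continue $c$ by (5).

Then (5) holds at every interior site and $c=z=0$ at both ends, so $g$ is a natural spline. By (A.4), $|w|\le\Delta/4$. Thus $|g(i)|\le\Delta\le\varepsilon_0$ at all sites.

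We check (8) for $f=f_0+g$ at $\lambda_I$. By (A.3), the jump of $f$ at a driver is $6\gamma-\sum_jd_j$. On the left arm this equals $a/\lambda_I$. On the right arm it equals

$$6-\sigma T-2\sum_{j\in I}A_j+\sum_{j\notin I}A_j,$$

which is the same number because $I$ is a solution. So both drivers have $\Theta_i=a$, as required for a fit lying below all of their responses.

The calculation from (A.1) now gives $|\Theta_i|\le3a/4$ elsewhere, which verifies (8) at the pins. By (A.2) and (A.4), a switch at its lower response has $\Theta_i>0$, and one at its upper response has $\Theta_i<0$. Each detector site has $f(i)=0$ and, by (6), $\Theta_i=0$. Hence $f$ is a close fit.

Only the drivers contribute loss beyond $L_0$. Together they contribute at most $2a(5\Delta/4)\le2r\Delta=B/n\le L_0/n$. ∎

### Proof of Lemma 3

Let $z$, $c$, and $J$ refer to $g=f-f_0$. The values and jumps of $f_0$ vanish at switch and detector sites. By Lemma 1, $z=0$ at the pins, $|z|\le\eta$ on the detector, and $d_j\in[d_j^-,d_j^+]$ on each arm.

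At the two given sites, (6) yields $|c_i|\le61\eta/36<3\eta$. If $|c|$ attains its maximum over the intervening range at an interior site, then (5) gives $2|c_i|\le6\eta$ there. Hence $|c|\le3\eta$ throughout this range, and in particular at two adjacent sites.

Now solve (5) outward in both directions. Up to site 2 of either arm, each step multiplies this bound by at most 7. On an arm, $c$ is the sequence from the one-arm calculation plus a homogeneous solution $e$, whose bound grows by a factor of at most 5 per step. Thus $|e_k|\le3\cdot7^S\eta\le7^n\eta$. Because $1\le\alpha_j\le240\cdot14^m\le7^n$, we have

$$|e_k|\le\alpha_j|e_k|\le\sigma/100\qquad\text{for all }j,k.\tag{A.5}$$

The end of the arm is a pin and $g$ is natural, so the actual value of $c_H$ is 0. From (A.3)–(A.5), $|w|\le\Delta/4+|e_H|/24<\Delta$. The fit therefore lies below all responses at the driver, and $\Theta_i=a$ there. The jump of $g$ at the driver is $-\sum_jd_j-2e_H+36e_{H-2}$. Hence, on each arm,

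$$\Big|\frac a\lambda-6\gamma+\sum_jd_j\Big|\le0.38\sigma.\tag{A.6}$$

Write $d_j$ for the left arm and $d_j'$ for the right arm, and put $t_j=d_j-d_j'-A_j$. Subtracting the two versions of (A.6) gives

$$\Big|\sum_jt_j-\sigma T\Big|<\sigma.\tag{A.7}$$

A switch strictly inside its interval has zero jump. By (A.2), (A.4), and (A.5), its value of $d_j$ or $d_j'$ is then less than $A_j/10$ in absolute value. Consequently $d_j/A_j$ is within $0.1$ of $-1$, $0$, or $2$, according as the left switch is at its lower response, strictly inside, or at its upper response. The corresponding values for $d_j'/A_j$ are $-2$, $0$, and $1$.

Call $j$ *matched* if both switches are at their lower responses or both are at their upper responses. In these cases $t_j=0$ and $t_j=\sigma s_j$, respectively. In each of the other seven cases, $0.8A_j\le|t_j|\le4A_j$. If $j$ were the largest unmatched index, the left side of (A.7) would be at least

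$$0.8A_j-4A_j/99-\sigma W>0.7A_j>\sigma,$$

a contradiction. So every index is matched.

Let $I$ be the set of indices at the upper responses. Then (A.7) reads $|\sum_{j\in I}s_j-T|<1$, so $I$ is a solution. Inequality (A.6) for the left arm completes the proof. ∎

### Proof of Lemma 4

Here $C$ denotes constants depending only on $r$, and $\tilde Q$ is the objective for the new data. All responses lie in $[-1,1]$, so comparison with the zero function gives $Q(f)\le n$ and $\tilde Q(\tilde f)\le n$. For either fit, it follows that $\lambda P\le2n$ and that every residual is at most $rn$ in absolute value. The mean value theorem and $\lambda\ge1/100$ then bound both first derivatives uniformly by $Cn$.

Thus $Q$ and $\tilde Q$ differ by at most $Cn^2\delta$ at each of the two fits. By optimality and (9),

$$|\tilde Q(\tilde f)-Q(f)|\le Cn^2\delta,\qquad\frac\lambda2P(\tilde f-f)\le Q(\tilde f)-Q(f)\le Cn^2\delta.\tag{A.8}$$

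The Cauchy–Schwarz inequality gives $\lambda|P(\tilde f)-P(f)|\le Cn^{3/2}\delta^{1/2}$. The losses therefore differ by at most $Cn^2\delta^{1/2}$, which is less than $\eta$ for small $c_*$.

Suppose now that $f$ is close. The sites 0 and $S$ are pins with $|\Theta_i|\le3a/4$, so their brackets in (9) are at least $|\tilde f(i)-f(i)|/4$. Hence

$$\|\tilde f-f\|_\infty\le Cn^2\delta+S^{3/2}\|\tilde f''-f''\|_2\le Cn^3\delta^{1/2}.$$

Each residual changes by at most $Cn^3\delta^{1/2}$, which is less than $\eta$ for small $c_*$. This proves (a).

For (b), take a fixed smooth function that equals 1 on $[-1/4,1/4]$ and vanishes outside $[-1/2,1/2]$. Let $\chi_i$ be its translate to the detector site $i$. Let $\tilde\Theta_i$ be the sum of the coefficients $\tilde\theta_k$ of the observations coming from this site. The first-order conditions in the direction $\chi_i$ are

$$\Theta_i=\lambda\int f''\chi_i'',\qquad\tilde\Theta_i=\lambda\int\tilde f''\chi_i''.$$

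By (A.8) and $\lambda\le2a/11$, we get $|\tilde\Theta_i-\Theta_i|\le Cn\delta^{1/2}<\eta/100$ for small $c_*$.

If $|J_i(f)|>\eta$, then $\eta/100<|\Theta_i|\le1/2$, so $\tilde\Theta_i$ is not an integer. If none of the site's observations were interpolated, $\tilde\Theta_i$ would equal $r\tau=a$ minus the number of negative residuals, which is an integer. This proves (b). ∎

### Proof of Theorem 2

Take $\mathcal D$ with $m=\lfloor\varepsilon n/(8r)\rfloor$, $N=n/r-2H$, and $s_1=\dots=s_m=T=0$. Every set $I$ is a solution. By Lemmas 2 and 4(a), no detector observation is interpolated at $\lambda_I$. Hence $|\mathcal E|\le2rH\le\varepsilon n$ there, for large $n$.

The $2^m$ numbers $a/\lambda_I$ differ pairwise by at least $2A_1=200\sigma$. Choose $\lambda'$ so that $a/\lambda'$ is midway between two consecutive ones. The loss of a fit is nondecreasing in $\lambda$, as is seen by comparing the optimality inequalities at two parameter values. The template loss at $\lambda'$ is therefore at most $(1+1/n)L_0$, and Lemma 1 shows that the template fit is close.

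By Lemma 3, at most one detector site has $|J_i|\le\eta$. Lemma 4(b) gives $|\mathcal E|\ge N-1\ge(1/r-\varepsilon)n$ for large $n$. ∎

### Proof of Lemma 5

The function $\phi_i$ is minimized exactly on the interval between the $a$th and $(a+1)$th smallest responses at site $i$. Outside this interval its slope is at least 1 in absolute value.

Let $f^\circ$ minimize $P$ subject to lying in all of these intervals. It is a natural spline. Its quantities $\Theta_i$ in (8) are nonnegative at lower endpoints, nonpositive at upper endpoints, and 0 in between. By (7), $|\Theta_i|\le50\lambda Y\le1/2$. Thus (8) holds, and $f^\circ$ is a fit.

Each bracket in (9) is at least half the distance from $v(i)$ to its interval. Every fit therefore lies in all of the intervals and has the same penalty as $f^\circ$. Conversely, any function with these two properties has the same objective value as $f^\circ$. ∎

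### Proof of Theorem 3

For (a), Lemma 5 shows that the chosen fit has the smallest possible loss. Every fit has $0\le|\mathcal E|\le n/r$, and substitution in (2) and (3) gives both bounds.

For (b), we reduce from SUBSET SUM, the NP-complete problem of deciding whether $s_1,\dots,s_m,T$ admit a solution (Karp 1972). Form $\mathcal D$ with $N=\max(m^2,N_0)$, where $N_0$ is a large constant. By (10) and (11), its entries are rationals that can be computed in time polynomial in the length of the instance. We have $H=O(\sqrt n)$, and the $o(1)$ terms below tend to 0 as $n\to\infty$, uniformly over instances. By Lemma 5, it suffices to consider $\lambda\ge1/100$.

Call a fit to $\mathcal D$ *good* if $L<(n-1)L_0$ and $|\mathcal E|<N-1$. This property can be checked in polynomial time from the fitted values. By Lemma 4 and $\eta\le L_0/n$, every fit has $L\ge(1-1/n)L_0$. Also, $N=n/r-O(\sqrt n)$. Any fit that is not good therefore satisfies

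$$\mathrm{SIC}\ge\ln\frac{L_0}n+\frac{\ln n}{2r}-o(1),\qquad\mathrm{GACV}\ge\frac{L_0}n\Big(\frac r{r-1}-o(1)\Big).\tag{A.9}$$

Suppose that there is no solution. If the template fit at $\lambda$ is not close, then Lemmas 1 and 4 give $L\ge(n-1)L_0$. If it is close, then Lemmas 3 and 4(b) give $|\mathcal E|\ge N-1$. So no fit is good.

Suppose that $I$ is a solution. By Lemmas 2 and 4, every fit to $\mathcal D$ at $\lambda_I$ has $L\le(1+2/n)L_0$ and $|\mathcal E|\le2rH$. Hence

$$\mathrm{SIC}(\lambda_I)\le\ln\frac{L_0}n+o(1),\qquad\mathrm{GACV}(\lambda_I)\le\frac{L_0}n(1+o(1)).\tag{A.10}$$

For $N_0$ large enough, (A.9) and (A.10) show that any fit satisfying (14) or (15) is good. Running the algorithm and checking whether its output is good therefore decides SUBSET SUM. ∎

### Proof of Corollary 1

In $\mathcal D$, move the $k$th design point to the right by $k\delta/n$, or to the left by that amount if it equals $S$. The design points become distinct, and Lemma 4 still applies. For $\lambda\ge1/100$, the proof of Theorem 3(b) is unchanged. Multiplying all responses by $1/(100\lambda_{\min})$ turns this range into $[\lambda_{\min},\infty)$ and preserves differences of the SIC and ratios of the GACV. ∎
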